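# The support function of the Clarke generalized Jacobian: a short proof by subdivision of cubes

Claude

*Autonomous unpublished manuscript*

*Keywords:* Locally Lipschitz mappings; Generalized Jacobian; Support function; Flux; Plenary hull

## 1. Introduction

Let $\mathcal O\subset\mathbb R^n$ be open and let $x_0\in\mathcal O$. For a locally Lipschitz function $f:\mathcal O\to\mathbb R$, the support function of Clarke's subdifferential at $x_0$ can be computed from the values of $f$ alone [1]. It is the generalized directional derivative

$$f^\circ(x_0;u)=\limsup_{x\to x_0,\ \varepsilon\to0^+}\frac{f(x+\varepsilon u)-f(x)}{\varepsilon}.$$

For mappings, the role of the subdifferential is played by the following set.

**Definition 1.** Let $F:\mathcal O\to\mathbb R^m$ be locally Lipschitz. Write $D_F$ for its set of differentiability points and $JF(y)$ for its Jacobian matrix at $y\in D_F$. The *generalized Jacobian* of $F$ at $x_0$ is

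$$\mathcal JF(x_0)=\operatorname{co}\{\lim JF(x_i):\ x_i\to x_0,\ x_i\in D_F\}.$$

We give the space $M_{m,n}(\mathbb R)$ of $m\times n$ matrices the scalar product $\langle\langle A,M\rangle\rangle=\operatorname{tr}(A^TM)$, and write $\sigma_{\mathcal A}(M)=\sup_{A\in\mathcal A}\langle\langle A,M\rangle\rangle$. Imbert [6] (see also his note with Hiriart-Urruty [5]) showed that $\sigma_{\mathcal JF(x_0)}$ is an upper limit of fluxes through small cubes. Our purpose is to give a short proof of this theorem.

**Theorem 1** (Imbert). *Let $F:\mathcal O\to\mathbb R^m$ be locally Lipschitz, $x_0\in\mathcal O$ and $M\in M_{m,n}(\mathbb R)$. Put $P_\varepsilon(x)=x+[0,\varepsilon]^n$, and let $\nu$ and $S$ be the outer unit normal and the surface measure on $\partial P_\varepsilon(x)$. If $n\ge2$, then*

$$\sigma_{\mathcal JF(x_0)}(M)=\limsup_{x\to x_0,\ \varepsilon\to0^+}\frac1{\varepsilon^n}\int_{\partial P_\varepsilon(x)}\langle F(z),M\nu(z)\rangle\,dS(z).\tag{1}$$

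*If $n=1$, then $\sigma_{\mathcal JF(x_0)}(M)=\langle M,F\rangle^\circ(x_0;1)$.*

The only earlier proof known to us is that of [6]. It uses Lebesgue's differentiation theorem, the insensitivity of $\mathcal JF$ to null sets (Warga [9], Fabian and Preiss [2]), the closedness of the graph of $\mathcal JF$, Carathéodory's theorem, and the Green–Stokes formula for Lipschitz fields.

The proof below uses none of these. Both inequalities in (1) come from one estimate, which compares the flux of $F$ with that of an affine map. Applied to cubes shrinking to a point of $D_F$, it gives "$\le$". Applied to the pieces of a subdivided cube, it gives "$\ge$". We quote only the bounded convergence theorem and Rademacher's theorem, on which Definition 1 already rests. Insensitivity to null sets becomes a corollary.

The argument also yields the second formula of [6]. A set $\mathcal A$ of matrices is *plenary* [8] if $\zeta\in\mathcal A$ whenever $\zeta u\in\mathcal Au$ for all $u\in\mathbb R^n$. We write $\operatorname{plen}\mathcal A$ for the smallest plenary set containing $\mathcal A$, and $u\otimes v=vu^T$ for $u\in\mathbb R^n$, $v\in\mathbb R^m$.

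**Theorem 2** (Imbert). *With $F$, $x_0$ and $M$ as in Theorem 1,*

$$\sigma_{\operatorname{plen}\mathcal JF(x_0)}(M)=\inf\Big\{\sum_{i=1}^k\langle v_i,F\rangle^\circ(x_0;u_i):\ k\ge1,\ \sum_{i=1}^ku_i\otimes v_i=M\Big\}.$$

Section 2 fixes the notation and Section 3 proves Theorem 1. Section 4 applies the proof to null sets, and Section 5 proves Theorem 2. Section 6 identifies the ideas taken from earlier work.

## 2. Preliminaries

Let $B_r$ be the open ball with centre $x_0$ and radius $r$. Fix $r_0>0$ such that $B_{r_0}\subset\mathcal O$ and $F$ is $K$-Lipschitz on $B_{r_0}$. A *cube* is a set $P_\varepsilon(x)$ contained in $B_{r_0}$. We write $e_1,\dots,e_n$ for the canonical basis and $|M|$ for the operator norm.

Rademacher's theorem [3] states that a locally Lipschitz map from an open subset of $\mathbb R^n$ to $\mathbb R^m$ is differentiable almost everywhere. Since $|JF|\le K$ on $D_F\cap B_{r_0}$, the limits in Definition 1 form a nonempty compact set, namely $\bigcap_{0<r\le r_0}\overline{JF(D_F\cap B_r)}$. Its convex hull $\mathcal JF(x_0)$ is therefore nonempty and compact.

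Given $M$, set

$$d(y)=\langle\langle JF(y),M\rangle\rangle\quad(y\in D_F),\qquad s(r)=\sup_{D_F\cap B_r}d\quad(0<r\le r_0).$$

Definition 1 then reads

$$\sigma_{\mathcal JF(x_0)}(M)=\lim_{r\to0^+}s(r).\tag{2}$$

Indeed, every $\zeta=\lim JF(x_i)$ satisfies $\langle\langle\zeta,M\rangle\rangle=\lim d(x_i)\le s(r)$ for all $r$, and this bound passes to convex combinations. Conversely, choose $x_i\to x_0$ in $D_F$ with $d(x_i)\to\lim_{r\to0^+}s(r)$, and extract a subsequence along which $JF(x_i)$ converges.

For a cube $P$ of side $\varepsilon$, let

$$\Phi(P)=\frac1{\varepsilon^n}\int_{\partial P}\langle F(z),M\nu(z)\rangle\,dS(z)$$

be the flux per unit volume. When $n=1$, we take $S$ to be the counting measure on the two endpoints, so that $\Phi(P_\varepsilon(x))=\langle M,F(x+\varepsilon)-F(x)\rangle/\varepsilon$. With this convention the case $n=1$ of Theorem 1 is also formula (1), and we treat all $n\ge1$ together.

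## 3. The support function of the generalized Jacobian

### 3.1. Proof of Theorem 1

**Claim 1.** *If $P$ is a cube of side $\varepsilon$, $y\in P$ and $A\in M_{m,n}(\mathbb R)$, then*

$$\big|\Phi(P)-\langle\langle A,M\rangle\rangle\big|\le\frac{2n|M|}{\varepsilon}\,\max_{z\in P}|F(z)-F(y)-A(z-y)|.$$

*Proof.* Let $L(z)=F(y)+A(z-y)$. The two faces orthogonal to $e_i$ have area $\varepsilon^{n-1}$ and normals $\mp e_i$. Translation by $\varepsilon e_i$ carries the first onto the second and adds $\varepsilon Ae_i$ to $L$. Hence

$$\int_{\partial P}\langle L,M\nu\rangle\,dS=\varepsilon^n\sum_{i=1}^n\langle Ae_i,Me_i\rangle=\varepsilon^n\langle\langle A,M\rangle\rangle.$$

Since $\partial P$ has area $2n\varepsilon^{n-1}$, the same integral for $F-L$ has absolute value at most $2n\varepsilon^{n-1}|M|\max_P|F-L|$. Divide by $\varepsilon^n$. $\square$

On $P$ we have $|z-y|\le\sqrt n\,\varepsilon$. The choices $A=0$ and $A=JF(y)$ therefore give:

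**(a)** $|\Phi(P)|\le2n^{3/2}K|M|$ for every cube $P$;

**(b)** if $y\in D_F\cap B_{r_0}$, then $\Phi(P)\to d(y)$ as the side of a cube $P\ni y$ tends to $0$.

**Claim 2.** *For every cube $P$, the number $\Phi(P)$ is the mean value of $d$ over $P$.*

*Proof.* Let $\varepsilon$ be the side of $P$. Cut $P$ into $k^n$ cubes $Q$ of side $\varepsilon/k$, and let $\varphi_k$ be the step function equal to $\Phi(Q)$ on the interior of each $Q$. A face shared by two of these cubes occurs with opposite normals, so its contributions cancel:

$$\int_P\varphi_k=\sum_Q\int_{\partial Q}\langle F,M\nu\rangle\,dS=\varepsilon^n\Phi(P).$$

By (a), the $\varphi_k$ are uniformly bounded. By (b), they converge to $d$ at each point of $D_F\cap P$ lying on none of the countably many faces, hence almost everywhere. Bounded convergence gives $\int_Pd=\varepsilon^n\Phi(P)$. $\square$

Now let $0<r\le r_0$. By Claim 2, $\Phi(P)\le s(r)$ for every cube $P\subset B_r$. By (b), $d(y)=\lim_{\varepsilon\to0^+}\Phi(P_\varepsilon(y))$ for every $y\in D_F\cap B_r$, and these cubes lie in $B_r$ for small $\varepsilon$. Thus

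$$s(r)=\sup_{P\subset B_r}\Phi(P).\tag{3}$$

Let $r\to0^+$. By (2), the left side tends to $\sigma_{\mathcal JF(x_0)}(M)$. The right side tends to the upper limit in (1), because a cube $P_\varepsilon(x)$ shrinks to $x_0$ exactly when $x\to x_0$ and $\varepsilon\to0^+$. This proves Theorem 1. $\square$

### 3.2. The flux in terms of difference quotients

Let $C_i=\{t\in[0,1]^n:t_i=0\}$, equipped with its surface measure $dt$ of total mass $1$. Pairing opposite faces gives the expression, also found in [6],

$$\Phi(P_\varepsilon(x))=\sum_{i=1}^n\int_{C_i}\frac{\langle F(x+\varepsilon t+\varepsilon e_i)-F(x+\varepsilon t),Me_i\rangle}{\varepsilon}\,dt.\tag{4}$$

It will be used in Section 5.

## 4. Application: insensitivity to null sets

The following result is an ingredient of the proof in [6]. Here it follows from ours.

**Corollary 1** (Warga [9], Fabian and Preiss [2]). *Let $F:\mathcal O\to\mathbb R^m$ be locally Lipschitz, $x_0\in\mathcal O$, and let $N$ have Lebesgue measure zero. Replacing $D_F$ by $D_F\setminus N$ in Definition 1 does not change $\mathcal JF(x_0)$.*

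*Proof.* Fix $M$, and let $s_N(r)$ be the supremum of $d$ over $(D_F\setminus N)\cap B_r$. A mean value is unaffected by $N$, so Claim 2 gives $\Phi(P)\le s_N(r)$ for all cubes $P\subset B_r$. By (3), $s(r)\le s_N(r)$, and hence $s(r)=s_N(r)$.

The arguments of Section 2 apply equally to $D_F\setminus N$. The two sets in question are therefore compact and convex and have the same support function, so they coincide. $\square$

## 5. The support function of $\operatorname{plen}\mathcal JF(x_0)$

We first treat the directions $u\otimes v$, for which $\langle\langle A,u\otimes v\rangle\rangle=\langle Au,v\rangle$. The result is due to Hiriart-Urruty [4]. We derive it from (3) by stacking cubes along a segment.

**Lemma 1.** *For all $u\in\mathbb R^n$ and $v\in\mathbb R^m$, we have $\sigma_{\mathcal JF(x_0)}(u\otimes v)=\langle v,F\rangle^\circ(x_0;u)$.*

*Proof.* Both sides vanish at $u=0$ and are positively homogeneous in $u$. After an orthogonal change of coordinates, we may thus assume $u=e_1$. Take $M=e_1\otimes v$, so that $Me_1=v$ and $Me_i=0$ for $i>1$. Put

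$$q(x,\varepsilon)=\frac{\langle v,F(x+\varepsilon e_1)-F(x)\rangle}{\varepsilon}.$$

By (2), it suffices to show that $s(r)$ is the supremum of $q(x,\varepsilon)$ over the segments $[x,x+\varepsilon e_1]\subset B_r$. This supremum is at least $s(r)$, since $q(y,\varepsilon)\to d(y)$ as $\varepsilon\to0^+$ for $y\in D_F\cap B_r$.

Conversely, fix such a segment. For large $k$, the cubes $Q_j=P_{\varepsilon/k}(x+j\varepsilon e_1/k)$, $0\le j<k$, lie in $B_r$. Summing (4) over these cubes gives a telescoping sum, and (3) bounds it:

$$\int_{C_1}q\Big(x+\frac{\varepsilon t}{k},\varepsilon\Big)\,dt=\frac1k\sum_{j=0}^{k-1}\Phi(Q_j)\le s(r).$$

Letting $k\to\infty$ and using the continuity of $F$, we obtain $q(x,\varepsilon)\le s(r)$. $\square$

What remains is the duality argument of [6], which we include for completeness.

**Proof of Theorem 2.** Put $\mathcal A=\mathcal JF(x_0)$ and $\widehat{\mathcal A}=\{\zeta:\zeta u\in\mathcal Au\text{ for all }u\}$. Then $\mathcal A\subset\widehat{\mathcal A}$ and $\widehat{\mathcal A}u=\mathcal Au$ for all $u$, so $\widehat{\mathcal A}$ is plenary. Every plenary set containing $\mathcal A$ contains $\widehat{\mathcal A}$. Hence $\widehat{\mathcal A}=\operatorname{plen}\mathcal A$.

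Each set $\mathcal Au$ is compact and convex, with support function $v\mapsto\sigma_{\mathcal A}(u\otimes v)$. It follows that

$$\zeta\in\operatorname{plen}\mathcal A\iff\langle\langle\zeta,u\otimes v\rangle\rangle\le\sigma_{\mathcal A}(u\otimes v)\quad\text{for all }u,v.\tag{5}$$

By Lemma 1, the infimum in Theorem 2 is

$$p(M)=\inf\Big\{\sum_i\sigma_{\mathcal A}(u_i\otimes v_i):\ \sum_iu_i\otimes v_i=M\Big\}.$$

The decomposition $M=\sum_ie_i\otimes Me_i$ shows that $p(M)<\infty$, and the subadditivity of $\sigma_{\mathcal A}$ gives $p(M)\ge\sigma_{\mathcal A}(M)>-\infty$. Concatenating and rescaling decompositions shows that $p$ is sublinear. By the Hahn–Banach theorem, $p$ is the support function of

$$\Sigma=\{\zeta:\langle\langle\zeta,M\rangle\rangle\le p(M)\text{ for all }M\}.$$

Every $\zeta\in\Sigma$ satisfies the inequalities in (5), since $p(u\otimes v)\le\sigma_{\mathcal A}(u\otimes v)$. Conversely, if $\zeta$ satisfies them, summing them over any decomposition of $M$ gives $\langle\langle\zeta,M\rangle\rangle\le p(M)$. Hence $\Sigma=\operatorname{plen}\mathcal A$. $\square$

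## 6. Connections with known results

### 6.1. The original proof

Two changes account for the shortening. First, Imbert [6] compares $d(y)$ with volume averages of $d$. This requires $y$ to be a Lebesgue point, so the null-set theorem is needed to discard the other points. The comparison (b) is made with the flux itself and holds at every point of $D_F$.

Second, for the reverse inequality, [6] averages the matrices $JF$, decomposes each average by Carathéodory's theorem, and passes to the limit in the graph of $\mathcal JF$. We average only the scalar function $d$, and obtain the equality (3) on each ball before letting its radius tend to zero.

### 6.2. Related arguments

Claim 2 is the classical divergence theorem on a cube for the field $M^TF$. Subdivision with cancellation of inner faces is also classical: it underlies Goursat's proof of Cauchy's theorem and the usual derivation of the divergence theorem from flux per unit volume.

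As we recall it, the null-set argument of Fabian and Preiss [2] already compares Green's formula on a small cube with the first-order expansion at a point of differentiability. We therefore claim no novelty for (b) itself. The contribution of this note is to obtain all of Theorem 1 from Claim 1, with the same estimate supplying the divergence theorem.

A different description of $\mathcal JF(x_0)$, by means of finitely additive density measures, has recently been given by Schuricht [7, Section 5.3]. It is not used here.
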